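# Federated Reinforcement Learning: Near-Optimal Regret with User-Level Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization when $M$ agents each play $T$ episodes of one tabular MDP and the entire history of every agent must remain differentially private. The MDP has $S$ states, $A$ actions and horizon $H$. For an untrusted server, we give a protocol in which each agent sends at most one bit and has regret $\tilde O(H^2S\sqrt{AT/M}/\varepsilon)$. We prove a matching lower bound that allows arbitrary interaction and approximate privacy. For a trusted server, we attain the non-private rate $\tilde O(\sqrt{H^3SAT/M})$. These results hold when $M\varepsilon^2\ge\tilde\Omega(SAH)$ and $T$ is polynomially large. In this regime, distrusting the server costs a factor $\tilde\Theta(\sqrt{SH}/\varepsilon)$, whatever the number of actions. For bounded $A$, we determine both minimax rates for every $M$.

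## 1 Introduction

Reinforcement learning systems for health care, tutoring and recommendation interact with the same person many times. Sharing experience among users speeds up learning, but the experience is sensitive. The appropriate guarantee is *user-level* privacy, which hides everything that one user contributes.

The theory of private reinforcement learning protects a single episode [11, 18, 19, 22]. One can protect $T$ episodes by *group privacy*, which replaces $\varepsilon$ by $\varepsilon/T$. The resulting regret bounds grow at least linearly in $T$, so a long-lived user would do better to learn alone. How much of the benefit of collaboration survives user-level privacy?

We show that, with enough users, the regret still decreases as $1/\sqrt M$, and we identify its dependence on the other parameters.

### 1.1 Problem Setting

**Federated MDPs.** The MDP has $H$ disjoint layers of $S$ states, $A$ actions and a fixed initial state $s_1$. Let $\mathcal X$ be the set of state-action pairs, and let $N=|\mathcal X|=SAH$. Playing $x\in\mathcal X$ produces a random *outcome* $(r,s')$, where $r\in[0,1]$ and $s'\sim P(\cdot|x)$ lies in the next layer. Value functions vanish after layer $H$. We write $(\mathcal TV)(x)=\mathbb E[r+V(s')\mid x]$.

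For a policy $\pi$, let $d^\pi(x)$ be the probability of visiting $x$, and put
$$\pi[f]=\sum_x d^\pi(x)f(x),\qquad \Delta(\pi)=V^*(s_1)-V^\pi(s_1).$$
We write $\pi_{P'}[f]$ when the kernel is $P'$ instead of $P$.

In episode $t$, agent $i$ runs a policy $\pi_{i,t}$ on its own independent copy of the MDP. Between episodes, agents may exchange finite bit strings with a server. The regret per agent is
$$REG(T)=\frac1M\sum_{i=1}^M\sum_{t=1}^T\mathbb E\,\Delta(\pi_{i,t}).$$

**Privacy Model.** Agent $i$ serves one *user*, which is a table giving an outcome for every episode and every pair. Privacy must hold for arbitrary tables. A random object $Z$ is $(\varepsilon,\delta)$-private in user $i$ if replacing that user's table gives an object $Z'$ with $\Pr[Z\in E]\le e^\varepsilon\Pr[Z'\in E]+\delta$ for every event $E$.

- A protocol is **locally private** if the transcript of all messages is private in each user.
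- It is **centrally private** if, for each $i$, the joint view of the agents other than $i$ is private in user $i$.

An agent may use its own data freely when choosing its own actions. We assume $0<\varepsilon\le1$ and $T\ge2$. The letters $c,C$ denote positive universal constants, and $L=\lceil C\ln(2MNT)\rceil$. The notation $\tilde O$ hides powers of $L$ and, for central privacy, of $\ln(e/\delta)$.

### 1.2 Our Contribution

Table 1 compares our bounds with learning alone and with group privacy.

| Model | Method | Regret per agent |
|---|---|---|
| Either | Learning alone [24] | $\sqrt{H^3SAT}$ |
| Local | Group privacy with [11, 18] | $\mathrm{poly}(N)\,T^{3/2}/(\varepsilon\sqrt M)$ |
| | LPVI (Theorem 1) | $H^2S\sqrt{AT/M}/\varepsilon$ |
| | Lower bound (Theorem 2) | $H^2S\sqrt{AT/M}/\varepsilon$ |
| Central | Group privacy with [18] | $\sqrt{H^3SAT/M}+\mathrm{poly}(N)\,T/(M\varepsilon)$ |
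| | CPVI (Theorem 3) | $\sqrt{H^3SAT/M}$ |
| | Lower bound (Theorem 4) | $\sqrt{H^3SAT/M}$ |

*Table 1: Rates up to logarithmic factors, for $M\varepsilon^2\ge CNL^3$ and $T\ge MS^5A^3H^7$.*

**Local privacy.** The LPVI protocol (Locally Private Value Iteration) has pure privacy and runs in polynomial time. In the regime of Table 1, neither more communication nor approximate privacy with small $\delta$ improves its rate.

**Central privacy.** The CPVI protocol (Centrally Private Value Iteration) shows that, in the same regime, privacy costs only logarithmic factors.

**Few users.** For bounded $A$, large $T$ and a small inverse-polynomial $\delta$, our bounds together with learning alone give the minimax regret for every $M$. It is $\tilde\Theta(\sqrt{H^3ST})$ multiplied by
$$\min\Big\{1,\frac{\sqrt{SH}}{\varepsilon\sqrt M}\Big\}\ \text{ (local)},\qquad \min\Big\{1,\frac1{\sqrt M}+\frac{\sqrt{SH}}{M\varepsilon}\Big\}\ \text{ (central)}.$$

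We do not determine the dependence on a growing $A$ when $M\varepsilon^2$ is below $NL^3$. We have also not optimized the requirement on $T$. Some requirement growing with $M$ is necessary, because the first episode alone can cost each agent $\Omega(H)$.

## 2 Related Work

Private regret minimization in MDPs was introduced by Vietri et al. [22] for a trusted server and by Garcelon et al. [11] for an untrusted one. Qiao and Wang [18] sharpened both bounds, and Richard [19] gives further improvements in the local model. In these works each user contributes one episode.

The closest work on user-level privacy is by Huang et al. [13], who study federated linear contextual bandits. They obtain nearly matching bounds in $M$ and $\varepsilon$ for the central model, and lower bounds for the local model. We know of no earlier user-level regret bounds for MDPs beyond the baselines in Table 1. User-level estimation from passively collected samples is studied in [2, 14, 15].

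Several of our tools are known. Hillel et al. [12] and Wang et al. [23] divide the arms of a bandit among agents, so that each samples its own share and reports a short summary. We divide state-action pairs in this way. Our exploration routine combines optimistic constrained planning [8], inverse-count rewards [16] and a Hellinger change of measure [9]. Private bisection for quantiles appears in [10], and the Berry–Esseen analysis of medians of means in [17].

For the lower bounds, we use a waiting state as in [5], the product structure of transcripts as in [6], orthogonality of likelihood ratios as in [1, 21], and fingerprinting [4, 7].

## 3 Main Results for Local Privacy

We first describe what one agent does, then give the protocol, its guarantee and the lower bound.

### 3.1 Exploration by a Single Agent

The server publishes a function $Q$ with $Q(x)\in[0,H-h+1]$ on layer $h$. Define
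$$V(s)=\max_aQ(s,a),\qquad g(s,a)=V(s)-Q(s,a),\qquad e=\mathcal TV-Q.$$
We call $Q$ **$\tau$-accurate** if
$$\pi[|e|]\le\tfrac14\big(\tau+\Delta(\pi)\big)\quad\text{for every policy }\pi.$$
For such a $Q$, the known function $g$ measures the cost of exploration, since $\Delta(\pi)\le\tau+2\pi[g]$ (Lemma A.1).

An agent is given a target set $\mathcal X_i$ and tries to visit it often at a cost of $\tau$ per episode. It estimates the transitions by itself and never releases that estimate. Let $q_0=16H^2SNL^2$.

> **Procedure Explore$(Q,\tau,\mathcal X_i,n)$**
>
> 1. For $t=1,\dots,n$:
>    - Let $q_t(x)$ and $\bar P_t$ be the visit counts and the empirical kernel from the earlier episodes of this call.
>    - Let $\mathcal P_t$ be the set of kernels $P'$ with $\big|\sqrt{P'(s'|x)}-\sqrt{\bar P_t(s'|x)}\big|\le\sqrt{L/q_t(x)}$ for all $s'$ and all visited $x$.
>    - Put $u_t(x)=\mathbb 1\{x\in\mathcal X_i\}/(q_0+q_t(x))$.
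>    - Choose a Markov policy $\pi_t$ and a kernel $P_t\in\mathcal P_t$ that maximize $\pi_{P'}[u_t]$ subject to $\pi_{P'}[g]\le\tau$. Run $\pi_t$.
> 2. Set $b_i(x)=\max\{0,\lfloor q_{n+1}(x)/4\rfloor-2L\}$.
> 3. Run $\pi_1,\dots,\pi_n$ again. The *batch* at $x$ consists of the first $b_i(x)$ outcomes at $x$ in this second pass.

The optimization is feasible because the greedy policy of $Q$ has zero cost. It is a linear program in the variables $d(x)P'(s'|x)$, where $d$ is the occupancy under $P'$. The second pass makes each batch size independent of the outcomes in the batch.

Given a value function $V'$, the agent's statistic $Y_i(x)$ is the average of $r+V'(s')$ over its batch. If $b_i(x)<q_0$ or the batch is incomplete, it sets $Y_i(x)=\pm\infty$ by a fair coin.

### 3.2 The LPVI Protocol

Let $J=\lceil\log_2T\rceil$. Fix disjoint groups $G(\ell,x,j)$ of $m=\lfloor M/(NJ^2)\rfloor$ agents, for $0\le\ell<J$, $x\in\mathcal X$ and $j\in[J]$. Set
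$$K=SH,\qquad \beta=\frac3\varepsilon\sqrt{\frac Lm},\qquad n_\tau=\Big\lceil CLK\Big(\frac{\beta^2H^2}{\tau^2}+\frac{q_0H}{\tau}\Big)\Big\rceil.\tag{1}$$

> **Protocol LPVI.** Start with $Q=0$ and $\tau=4H$. For phases $\ell=0,1,\dots$, until $T$ episodes have passed:
>
> 1. Each agent in a group $G(\ell,x,j)$ calls Explore$(Q,\tau,\{x\},n_\tau)$. All other agents play greedily for $2n_\tau$ episodes.
> 2. For $h=H,\dots,1$, and for each $x$ in layer $h$, start with the interval $[0,H-h+1]$. For $j=1,\dots,J$:
>    - The server announces the midpoint $z$.
>    - Each agent in $G(\ell,x,j)$ computes $Y_i(x)$ using $V'$ on layer $h+1$. It sends $\mathbb 1\{Y_i(x)\le z\}$, flipped with probability $1/(1+e^\varepsilon)$.
>    - From the average bit $\bar B$, the server computes $\hat F=((e^\varepsilon+1)\bar B-1)/(e^\varepsilon-1)$. It keeps the left half of the interval if $\hat F\ge1/2$, and the right half otherwise.
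>
>    Let $Q'(x)$ be the final left endpoint. When layer $h$ is finished, publish $Q'$ and $V'(s)=\max_aQ'(s,a)$ on that layer.
> 3. Set $Q\leftarrow Q'$ and $\tau\leftarrow\tau/2$.

Phase $\ell$ has $n_\tau\ge2^\ell$, so at most $J$ phases are started.

### 3.3 Regret and Privacy of LPVI

**Theorem 1.** *Suppose $M\varepsilon^2\ge CNL^3$. Then LPVI is $(\varepsilon,0)$-locally private, and each agent sends at most one bit. Each agent has expected regret*
$$\tilde O\Big(\frac{H^2S}{\varepsilon}\sqrt{\frac{AT}{M}}+S^3AH^5\Big).$$

We sketch the proof here. The full argument is in Appendices A and B.

**Privacy.** An agent's only message is produced by randomized response.

**Regret.** Bisection finds an approximate median of the agents' statistics. If the batches at $x$ have size about $b(x)$, its leading error is $\beta\sigma(x)/\sqrt{b(x)}$, where $\sigma^2(x)$ is the variance of $r+V'(s')$.

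Each agent concentrates on one pair, so $b(x)$ is at least about $nd^\pi(x)$ for every near-optimal $\pi$. A deterministic policy uses at most $SH$ pairs, and its variances sum to $O(H^2)$ in expectation. Its total error is therefore $\tilde O(\beta H\sqrt{SH/n})$. If every agent explored every pair, this calculation would give $SAH$ in place of $SH$.

### 3.4 Lower Bound

**Theorem 2.** *Let $S\ge4$, $A\ge2$, $H\ge3$, $T\ge SAH$ and $\delta\le c/(M(M+T))$. Every $(\varepsilon,\delta)$-locally private protocol has, on some MDP,*
$$REG(T)\ge c\sqrt{H^3ST}\,\min\Big\{1,\sqrt{\frac{SAH}{M\varepsilon^2}}\Big\}.$$

In the hard MDP, an agent lands in one of $\Theta(SH)$ decision states at random. It can concentrate on an action, but it cannot concentrate on a state. Privacy then limits its messages to about $\varepsilon^2$ times the information it holds on a single pair. The proof is in Appendix C.

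## 4 Main Results for Central Privacy

### 4.1 The CPVI Protocol

With a trusted server, every agent can contribute to every pair. Let $0<\delta<1$ and $\sigma_0^2=8NJ^2\ln(e/\delta)/\varepsilon^2$. CPVI makes three changes to LPVI.

1. Every group consists of all $M$ agents. In each phase, every agent calls Explore once, with $\mathcal X_i=\mathcal X$.
2. Bits are sent without flipping. The server adds $\mathcal N(0,\sigma_0^2)$ noise to their sum and divides by $M$ to obtain $\hat F$.
3. In (1), we use $K=N$ and $\beta=\sqrt{L/M}+2\sigma_0\sqrt L/M$.

If $\beta>1/24$, the agents do not communicate. Each runs the algorithm of [24], which has regret $\tilde O(\sqrt{H^3SAT})$ for every $T$.

### 4.2 Regret and Privacy of CPVI

**Theorem 3.** *For every $M$, CPVI is $(\varepsilon,\delta)$-centrally private, and each agent has expected regret*
$$\tilde O\Big(\sqrt{H^3SAT}\,\min\Big\{1,\frac1{\sqrt M}+\frac{\sqrt{SAH}}{M\varepsilon}\Big\}+S^3A^2H^5\Big).$$

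The regret analysis depends on the privacy model only through $K$ and $\beta$, so Appendix B treats both protocols together.

### 4.3 Lower Bound

**Theorem 4.** *Let $S\ge4$, $A\ge2$, $H\ge3$, $T\ge SAH$ and $\delta\le\varepsilon/\sqrt T$. Every $(\varepsilon,\delta)$-centrally private protocol has, on some MDP,*
$$REG(T)\ge c\sqrt{\frac{H^3SAT}{M}}+c\sqrt{H^3ST}\,\min\Big\{1,\frac{\sqrt{SH}}{M\varepsilon}\Big\}.$$

The first term is the usual non-private bound [5]. Both terms are proved in Appendix D.

## A Analysis of Explore

"With high probability" means except with probability $\mathrm{poly}(MNT)e^{-L}$. Write $\mathrm{Hel}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$.

**Fact 1.**

1. *For adapted $\xi_1,\dots,\xi_n\in[0,B]$ with conditional means $\mu_t$, with probability at least $1-2e^{-L}$,*
$$\sum\mu_t\le2\sum\xi_t+2BL,\qquad \sum\xi_t\le2\sum\mu_t+BL.$$
2. *If $0\le f\le B$, then $\mathbb E_pf\le2\mathbb E_{p'}f+2B\,\mathrm{Hel}^2(p,p')$.*
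3. *Suppose $\mathrm{Hel}^2(P(\cdot|x),P'(\cdot|x))\le\eta(x)$ for all $x$. Then the laws of the state-action trajectory of a Markov policy $\pi$ under $P$ and $P'$ satisfy $\mathrm{Hel}^2\le H\pi[\eta]$.*

*Proof.* For $X\in[0,1]$, we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. Markov's inequality for the resulting supermartingales gives part 1. Part 2 follows from $p\le2p'+2(\sqrt p-\sqrt{p'})^2$.

For part 3, replace $P'$ by $P$ one layer at a time, starting from the first. The squared distance of step $h$ is at most $\sum_{x\text{ in layer }h}d^\pi(x)\eta(x)$. Apply the triangle and Cauchy–Schwarz inequalities. ∎

**Lemma A.1.** *If $Q$ is $\tau$-accurate, then every policy satisfies*
$$\tfrac12(\tau+\Delta(\pi))\le\tau+\pi[g]\le\tfrac32(\tau+\Delta(\pi)).$$

*Proof.* Telescoping gives $V^\pi(s_1)-V(s_1)=\pi[e-g]$. Hence $v_0=V^*(s_1)-V(s_1)$ satisfies
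$$v_0=\Delta(\pi)+\pi[e]-\pi[g]\quad\text{for all }\pi.$$
An optimal policy gives $v_0\le\tau/4$. The greedy policy has $\pi[g]=0$ and gives $v_0\ge-\tau/4$. Therefore $|\pi[g]-\Delta(\pi)|\le\pi[|e|]+\tau/4\le(\tau+\Delta(\pi))/2$. ∎

**Lemma A.2.** *Let $Q$ be $\tau$-accurate. With high probability, a call to Explore has regret at most $10\tau\min\{n,T\}+8Hq_0$. If the call finishes, then moreover all its batches are complete, and every policy $\pi$ satisfies*
$$\sum_{x\in\mathcal X_i}\frac{d^\pi(x)}{q_0+b_i(x)}\le\frac{48L|\mathcal X_i|}{n}\cdot\frac{\tau+\Delta(\pi)}{\tau}.\tag{2}$$

*Proof.* Sums over $t$ run over the episodes of the first pass that are actually played.

**Model error.** Chernoff's bound and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$ show that, with high probability, $P\in\mathcal P_t$ for all $t$. Then
$$\mathrm{Hel}^2(P(\cdot|x),P_t(\cdot|x))\le\eta_t(x):=\min\{2,4SL/q_t(x)\}.$$
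An episode visits each pair at most once. The sum of $\eta_t$ over all realized visits is thus at most $N(2+4SL^2)$. Fact 1.1 gives $\sum_t\pi_t[\eta_t]\le16SNL^2$.

Let $\omega_t$ be the squared Hellinger distance between the trajectory laws of $\pi_t$ under $P$ and $P_t$. By Fact 1.3,
$$\sum_t\omega_t\le q_0/H.\tag{3}$$

**Regret.** The sum of $g$ along a trajectory is at most $H^2$. Fact 1.2 gives $\pi_t[g]\le2\tau+2H^2\omega_t$, so Lemma A.1 gives $\Delta(\pi_t)\le5\tau+4H^2\omega_t$. Sum over both passes and use (3).

**Batches.** Let $\mu(x)=\sum_td^{\pi_t}(x)$. By Fact 1.1, $q_{n+1}(x)\le2\mu(x)+L$. The second pass visits $x$ at least $\mu(x)/2-L\ge q_{n+1}(x)/4-2L$ times, which fills the batch.

**Coverage.** Let $\Gamma_t=\max\{\pi[u_t]:\pi[g]\le\tau\}$, which is nonincreasing in $t$. Every policy has the same occupancy as some Markov policy. Optimism and Fact 1.2 therefore give
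$$\Gamma_t\le(\pi_t)_{P_t}[u_t]\le2\pi_t[u_t]+2H\omega_t/q_0.$$
The sum of $u_t$ over realized visits is at most $L|\mathcal X_i|$, so Fact 1.1 gives $\sum_t\pi_t[u_t]\le3L|\mathcal X_i|$. With (3), we obtain $n\Gamma_{n+1}\le8L|\mathcal X_i|$.

Given any $\pi$, play it with probability $p=\tau/(\tau+\pi[g])$ and play greedily otherwise. This mixture has cost at most $\tau$, so $\pi[u_{n+1}]\le\Gamma_{n+1}/p$. By Lemma A.1, $1/p\le3(\tau+\Delta(\pi))/(2\tau)$. Finally, $q_0+q_{n+1}(x)\le4(q_0+b_i(x))$, which gives (2). ∎

## B Proof of Theorems 1 and 3

Assume $\beta\le1/24$. For LPVI this follows from the hypothesis. For CPVI with $\beta>1/24$, the minimum in Theorem 3 is $\tilde\Omega(1)$, and learning alone proves the theorem.

Fix a completed phase that starts with a $\tau$-accurate $Q$. Define
$$\nu(x)=\max_{j\in[J]}\frac1{|G(\ell,x,j)|}\sum_{i\in G(\ell,x,j)}\frac1{q_0+b_i(x)}.$$
On the event of Lemma A.2, every deterministic Markov policy satisfies
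$$\pi[\nu]\le\frac{48LK}{n_\tau}\cdot\frac{\tau+\Delta(\pi)}\tau.\tag{4}$$
For CPVI, average (2) over the agents. For LPVI, (2) bounds each term $d^\pi(x)\nu(x)$ separately, and at most $SH$ terms are nonzero.

Let $e'=\mathcal TV'-Q'$ and $\sigma^2(x)=\mathrm{Var}(r+V'(s')\mid x)$.

**Lemma B.1.** *With high probability, for every $x$,*
$$|e'(x)|\le24\beta\sigma(x)\sqrt{\nu(x)}+50q_0H\nu(x).$$

*Proof.* Condition on the past and on all first passes of this phase. For each agent and pair, draw an independent infinite sequence of outcomes, to be read in order during the second pass. Consider the process that uses the first $b_i(x)$ entries as the batch, whether or not they are read. It agrees with the protocol when all batches are complete, so it suffices to analyze this process.

Fix $x$ in layer $h$, and condition also on all sequences, coins and noise belonging to later layers. This fixes $V'$ on layer $h+1$ and leaves the $Y_i(x)$ independent. Drop the argument $x$ and put $y=\mathcal TV'(x)$. If $\nu>1/(4q_0)$, the claim follows from $|e'|\le H$. Assume otherwise.

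For a group $G$ serving $x$, let $F(z)=|G|^{-1}\sum_{i\in G}\Pr[Y_i\le z]$. There are at most $2T$ possible midpoints. Hoeffding's inequality, the Gaussian tail bound and a union bound give $|\hat F-F(z)|\le\beta$ for all queries, with high probability.

Call an agent *active* if $b_i\ge q_0$. Inactive agents have $\Pr[Y_i\le z]=1/2$. The definition of $\nu$ gives
$$\frac1{|G|}\sum_{i\text{ active}}\frac1{b_i}\le2\nu.\tag{5}$$
By Markov's inequality, at least half of $G$ has $q_0+b_i\ge1/(2\nu)$. These agents are active and have $b_i\ge1/(4\nu)$.

Put $\lambda=24\beta\sigma\sqrt\nu+48H\nu$. We claim that
$$F(y+\lambda)\ge\tfrac12+2\beta,\qquad F(y-\lambda)\le\tfrac12-2\beta.\tag{6}$$
We prove the first inequality. The second is symmetric.

*Case $\sigma<12H\sqrt\nu$.* Chebyshev's inequality and (5) give
$$F(y+\lambda)\ge\tfrac34-2\sigma^2\nu/\lambda^2\ge\tfrac58\ge\tfrac12+2\beta.$$

*Case $\sigma\ge12H\sqrt\nu$.* Let $\Phi$ be the standard normal distribution function. The third absolute central moment of a sample is at most $H\sigma^2$. The Berry–Esseen theorem with constant $1/2$ [20] gives, for active $i$ and all $v$,
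$$\big|\Pr[Y_i\le y+v]-\Phi(v\sqrt{b_i}/\sigma)\big|\le H/(2\sigma\sqrt{b_i}).$$
By (5), these errors average to at most $H\sqrt\nu/\sigma$ over $G$. Let $a=12\beta+6H\sqrt\nu/\sigma$. Then $a\le1$, so $\Phi(a)\ge1/2+a/3$. Also $2a\sigma\sqrt\nu\le\lambda$. Hence
$$F(y+\lambda)\ge\tfrac12+\tfrac a6-H\sqrt\nu/\sigma=\tfrac12+2\beta.$$

By (6), the left endpoint of the bisection never exceeds $y+\lambda$, and the right endpoint never falls below $y-\lambda$. Thus $|e'|\le\lambda+H/T$. Since $\nu\ge1/(q_0+T)$, we have $H/T\le2q_0H\nu$. ∎

**Lemma B.2.** *Every policy satisfies $\pi[\sigma^2]\le5H^2+4H\pi[|e'|]$.*

*Proof.* For $x=(s,a)$, let $v(x)=\mathbb E[V'(s')\mid x]$ and $f(x)=V'(s)-v(x)$. Telescoping gives $\pi[f]=V'(s_1)\le H$. Since $V'(s)\ge Q'(x)$ and rewards are nonnegative, $f\ge-|e'|$. Therefore $\pi[f_+]\le H+\pi[|e'|]$.

Shifting the layer index by one gives
$$\pi[\mathrm{Var}(V'(s')\mid x)]\le\pi[V'(s)^2-v(x)^2]\le2H\pi[f_+].$$
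The claim follows from $\sigma^2(x)\le\frac12+2\mathrm{Var}(V'(s')\mid x)$. ∎

**Lemma B.3.** *With high probability, $Q'$ is $\tau/2$-accurate.*

*Proof.* Work on the events of Lemmas A.2 and B.1. For a deterministic Markov $\pi$, put $\mathcal E=\pi[|e'|]$, $U=\pi[\nu]$ and $W=\tau+\Delta(\pi)$. The previous two lemmas and Cauchy–Schwarz give
$$\mathcal E\le24\beta\sqrt{(5H^2+4H\mathcal E)U}+50q_0HU\le54\beta H\sqrt U+2\sqrt{H\mathcal EU}+50q_0HU.$$
Since $2\sqrt{H\mathcal EU}\le\mathcal E/2+2HU$,
$$\mathcal E\le108\beta H\sqrt U+104q_0HU.$$
By (1) and (4), $\beta^2H^2U\le48W\tau/C$ and $q_0HU\le48W/C$. As $\tau\le W$, a large $C$ gives $\mathcal E\le W/8\le(\tau/2+\Delta(\pi))/4$.

To extend this to all policies, write $\Delta(\pi)=\pi[g^*]$ with $g^*(s,a)=V^*(s)-Q^*(s,a)$. The maximum of $\pi[|e'|-g^*/4]$ is attained by a deterministic Markov policy. ∎

We can now prove the two theorems.

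**Regret.** The function $Q=0$ is $4H$-accurate. By induction and a union bound, with probability at least $1-1/T$, every phase starts with a $\tau$-accurate $Q$ and Lemma A.2 holds for every call. Failure contributes at most $H$ to the expected regret.

A greedy episode costs at most $\tau$ by Lemma A.1. In each of the at most $J$ phases, every agent therefore pays at most
$$10\tau\min\{n_\tau,T\}+8Hq_0=\tilde O\big(\beta H\sqrt{KT}+q_0HK\big).$$
For LPVI, substitute $K=SH$ and $\beta=\tilde O(\sqrt{N/M}/\varepsilon)$. For CPVI, substitute $K=N$ and $\beta=\tilde O(1/\sqrt M+\sqrt N/(M\varepsilon))$.

**Privacy.** Fix all coins of the agents other than the bit flips. Given the earlier public messages, an agent's unflipped bit depends only on its own user.

In LPVI, replacing one user thus changes at most one factor in the probability of a transcript, by a ratio of at most $e^\varepsilon$.

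In CPVI, the broadcasts are functions of at most $NJ^2$ adaptively chosen sums, each of sensitivity one with Gaussian noise. By [3], they are $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private, where $\rho=NJ^2/(2\sigma_0^2)$. The first parameter is at most $\varepsilon$. The views of the other agents are functions of the broadcasts and their own users and coins.

Averaging over the fixed coins completes both proofs. ∎

## C Proof of Theorem 2

**The hard MDPs.** Let $H_0=\lfloor(H-1)/2\rfloor\ge H/4$. Each layer has a waiting state, a winning state, a losing state and $S-3$ decision states. The agent starts in the waiting state.

At layer $h\le H_0$, whatever the action, the waiting state moves with probability $1/(H_0-h+1)$ to a uniform decision state of the next layer. Otherwise it moves to the next waiting state. An action at a decision state leads to the winning or the losing state, and both are absorbing. The winning state pays one in each of the last $H_0$ layers. All other rewards are zero.

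Every episode visits exactly one of $k=(S-3)H_0\ge SH/16$ decision states, uniformly at random. We can generate a user by drawing, for each episode $t$, that state $s_t$ and independent signs $\xi_{t,a}\in\{\pm1\}$ saying whether action $a$ wins. Call this record $D$. It determines a valid user table, with unreachable entries fixed arbitrarily.

Let $\theta\in\{0,1,\dots,A\}^k$ and $0<\gamma\le1/2$. Action $a$ at decision state $s$ wins with probability $(1+\gamma)/2$ if $\theta_s=a$, and with probability $1/2$ otherwise. Draw the coordinates of $\theta$ independently, with $\Pr[\theta_s=0]=1/2$ and the other values equally likely.

Fix an agent $i$ and let $Z$ be the transcript. For $x=(s,a)$ with $\theta_s=0$, let $\theta^x$ be $\theta$ with coordinate $s$ changed to $a$. Let $\mathrm{TV}_x$ be the total variation distance between the laws of ($Z$, view of agent $i$) under $\theta$ and $\theta^x$. Sums over $x$ below range over these pairs.

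**Lemma C.1.** *If $\sum_x\mathrm{TV}_x^2\le kA/64$ for every $\theta$, then agent $i$ has Bayes regret at least $H_0\gamma T/16$.*

*Proof.* Let $F_{s,a}=T^{-1}\sum_t\pi_{i,t}(a|s)$, so that $\sum_aF_{s,a}=1$. The agent's regret is
$$\frac{H_0\gamma T}{2k}\sum_{s:\theta_s\ne0}(1-F_{s,\theta_s}).$$
Because $\Pr[\theta_s=a]=\Pr[\theta_s=0]/A$, the expectation of the sum equals
$$\mathbb E_{\text{prior}}\,\frac1A\sum_x\mathbb E_{\theta^x}(1-F_x)\ \ge\ \frac k2\Big(1-\frac1A\Big)-\mathbb E_{\text{prior}}\,\frac1A\sum_x\mathrm{TV}_x.$$
By Cauchy–Schwarz, this is at least $k/4-k/8$. ∎

**Lemma C.2.** *If $\gamma^2T\le k$, then every $(\varepsilon,\delta)$-locally private protocol satisfies, for every $\theta$,*
$$\sum_x\mathrm{TV}_x^2\le C\Big(\gamma^2T+\frac{M\varepsilon^2\gamma^2T}{k}+kAM(M+T)\delta\Big).$$

*Proof.* All expectations are under $\theta$.

**One user.** The likelihood ratio of a record under $\theta^x$, for $x=(s,a)$, is
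$$\ell_x(D)=\prod_{t:s_t=s}(1+\gamma\xi_{t,a}).$$
Given the states $s_t$, the functions $\ell_x-1$ have mean zero and depend on disjoint signs. They are therefore orthogonal, with squared norm
$$\chi=(1+\gamma^2/k)^T-1\le2\gamma^2T/k.$$

**The transcript.** The parties use independent coins, since any shared coins can be sent by the server. Grouping messages by sender gives
$$\Pr[Z=z\mid D_1,\dots,D_M]=f_0(z)\prod_jf_j(z,D_j).$$
Define
$$w_j(z,D)=\frac{f_j(z,D)}{\mathbb E_{D'}f_j(z,D')}=\frac{\Pr[Z=z\mid D_j=D]}{\Pr[Z=z]},\qquad R_{j,x}(z)=\mathbb E_D[w_j(z,D)\ell_x(D)].$$
Both $\mathbb E_Dw_j$ and $\mathbb E_Zw_j$ equal one, so $\mathbb ER_{j,x}(Z)=1$. The likelihood ratio of ($Z$, view of agent $i$) is
$$\rho_x=\Lambda_x\prod_{j\ne i}R_{j,x}(Z),$$
where $\Lambda_x$ is the product of $1+\gamma\xi_{t,a}$ over the $n_x$ episodes in which agent $i$ plays $x$. We have $|\ln\Lambda_x|\le T$ and $-\mathbb E\ln\Lambda_x\le\gamma^2\mathbb En_x$.

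**Using privacy.** Let $\tilde w_j$ be $w_j$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. Average the privacy inequalities over the other users and over the replacement for user $j$. This gives $\mathbb E_Z(w_j-e^\varepsilon)_+\le\delta$ and $\mathbb E_Z(e^{-\varepsilon}-w_j)_+\le\delta$. Hence, for every $D$,
$$\mathbb E_Z|w_j(Z,D)-\tilde w_j(Z,D)|\le2\delta.\tag{7}$$
Write $R_{j,x}-1=\mathbb E_D[w_j(\ell_x-1)]=\alpha_{j,x}+\zeta_{j,x}$, where $\alpha_{j,x}=\mathbb E_D[(\tilde w_j-1)(\ell_x-1)]$. By Bessel's inequality and (7),
$$\sum_x\alpha_{j,x}^2\le(e^\varepsilon-1)^2\chi\le3\varepsilon^2\chi,\qquad \mathbb E|\zeta_{j,x}|\le4\delta.\tag{8}$$

**Total variation.** For $r\ge0$, let $\bar r$ be $r$ clipped to $[e^{-2},e^2]$. Taylor's theorem inside this interval and a direct check outside it give
$$-\ln\bar r\le1-r+C\min\{(r-1)^2,|r-1|\}.$$
Also $\min\{(\alpha+\zeta)^2,|\alpha+\zeta|\}\le4\alpha^2+2|\zeta|$. Thus $Y_x=\ln\Lambda_x+\sum_{j\ne i}\ln\bar R_{j,x}$ satisfies $|Y_x|\le T+2M$ and
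$$-\mathbb EY_x\le\gamma^2\mathbb En_x+C\sum_{j\ne i}(\mathbb E\alpha_{j,x}^2+\delta).\tag{9}$$

Let $\mathcal G$ be the event that no $R_{j,x}$ is clipped. By (7), $R_{j,x}$ is within $2\delta$ in mean of $\mathbb E_D[\tilde w_j\ell_x]\in[e^{-1},e]$. Markov's inequality gives $\Pr[\mathcal G^c]\le9M\delta$.

On $\mathcal G$ we have $Y_x=\ln\rho_x$. Use $\mathrm{TV}_x=\mathbb E(1-\rho_x)_+$, the inequality $(1-\rho)_+^2\le2(\rho-1-\ln\rho)$, and $\mathbb E\rho_x=1$. These give
$$\mathrm{TV}_x^2\le2\Pr[\mathcal G^c]+4\mathbb E[(\rho_x-1-Y_x)\mathbb 1_{\mathcal G}]\le C(M+T)\Pr[\mathcal G^c]-4\mathbb EY_x.$$
Sum over $x$, using (8), (9) and $\sum_xn_x\le T$. ∎

To finish, choose
$$\gamma^2=\frac{ck}{T}\min\Big\{1,\frac{kA}{M\varepsilon^2}\Big\}.$$
For small $c$, we have $\gamma\le1/2$ and $\gamma^2T\le k$, and Lemma C.2 verifies the hypothesis of Lemma C.1 for every agent. Averaging over the agents shows that some $\theta$ has $REG(T)\ge H_0\gamma T/16$. ∎

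## D Proof of Theorem 4

It suffices to prove each of the two terms separately.

**The first term.** Use the family and prior of Appendix C. Apply Pinsker's inequality and the chain rule to the observations of all agents. This gives $\sum_x\mathrm{TV}_x^2\le\gamma^2MT/2$ for any protocol. Lemma C.1 with $\gamma^2=kA/(32MT)$ gives the first term.

**The second term.** Keep the same states. At decision state $s$, let action 1 win with probability $(1+\theta_s)/2$ and every other action with probability $1/2$. Draw the $\theta_s$ independently and uniformly from $[-\gamma,\gamma]$, where
$$\gamma=\frac{k}{4\sqrt T(\sqrt k+4M\varepsilon)}\le\frac14.$$
Fix agent $i$ and let $F_s=2T^{-1}\sum_t\pi_{i,t}(1|s)-1\in[-1,1]$. Its regret is
$$\frac{H_0T}{4k}\sum_s(|\theta_s|-\theta_sF_s).\tag{10}$$

The score of user $j$ for coordinate $s$, computed from that user's record, is
$$\psi_{j,s}=\sum_{t:s_t=s}\frac{\xi_{t,1}}{1+\theta_s\xi_{t,1}}.$$
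Given $\theta$, these scores have mean zero, are orthogonal across $s$, and have variance at most $2T/k$. There are finitely many records, so $\partial_s\mathbb E_\theta F_s=\sum_j\mathbb E_\theta[F_s\psi_{j,s}]$. Integration by parts gives
$$\sum_s\mathbb E[\theta_sF_s]=\sum_j\mathbb EX_j,\qquad X_j=\sum_s\frac{\gamma^2-\theta_s^2}{2}F_s\psi_{j,s}.$$
We have $|X_j|\le\gamma^2T$, and the variance bound gives $\mathbb EX_i\le\gamma^2\sqrt{kT}$.

For $j\ne i$, rerun the protocol with an independent copy of user $j$. Define $X_j'$ using the new $F$ and the original scores. These are independent given $\theta$, so $\mathbb EX_j'=0$ and $\mathbb E|X_j'|\le\gamma^2\sqrt{T/2}$.

The vector $F$ is a function of the view of agent $i$, which is private in user $j$. Condition on $\theta$ and all records, and apply privacy to the positive and negative parts of $X_j$. This gives
$$\mathbb EX_j\le(e^\varepsilon-1)\mathbb E|X_j'|+2\delta\gamma^2T\le4\varepsilon\gamma^2\sqrt T.$$
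Consequently,
$$\sum_s\mathbb E[\theta_sF_s]\le\gamma^2\sqrt T(\sqrt k+4M\varepsilon)=k\gamma/4.$$
Since $\sum_s\mathbb E|\theta_s|=k\gamma/2$, (10) shows that every agent has Bayes regret at least $H_0\gamma T/16$. Averaging over the agents and substituting $\gamma$ gives the second term. ∎
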